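\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for the Riemannian truncated Newton's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the Riemannian truncated Newton's method with line search that Huang and Huang designed for generalized Lyapunov equations. A short, self-contained proof is given of its global convergence and of its local superlinear rate. The proof uses the retraction at the limit point as a chart, where one three-term identity yields the acceptance of the unit step, the superlinear rate, and the order $1+\min(1,t)$. The order is obtained under a weaker smoothness assumption than before. The original theorems leave four conditions unstated. We state them and show by examples that none can be omitted.

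\medskip
\noindent{\small\textbf{Keywords:} Riemannian optimization, Truncated Newton's method, Preconditioned conjugate gradient method, Line search, Superlinear convergence}
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:prob}
  \min_{x\in\M} f(x),
\end{equation}
where $\M$ is a Riemannian manifold and $f$ is of class $C^2$. For instance, a low-rank approximate solution of the generalized Lyapunov equation $AXM+MXA=C$ can be found by minimizing $\mathrm{tr}(XAXM)-\mathrm{tr}(XC)$ over the positive semidefinite matrices of a fixed rank~\cite{VV10}. With this application in view, Huang and Huang~\cite{HH23} proposed a preconditioned truncated Newton's method for~\eqref{eq:prob}. Their main theoretical result~\cite[Theorems~4.2 and~4.3]{HH23} has a global part and a local part. Globally, the gradients tend to zero, and an accumulation point with positive definite Hessian is the limit of the iterates. Locally, the unit step is eventually acceptable and the convergence is superlinear. Under additional smoothness its order is $1+\min(1,t)$, where $t$ is the exponent in the forcing sequence.

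\subsection{Contributions}

Both parts are proved here from linear algebra, Taylor's formula, and the coordinate expressions of the Riemannian gradient and Hessian. No convergence theorem and no property of conjugate gradients is quoted.

The main simplification is in the local part. In~\cite{HH23}, each of its three conclusions has its own argument. The unit step comes from a Dennis--Mor\'e condition, \cite[Proposition~5]{RW12}, and a comparison of line search rules in~\cite{HAG18}. The superlinear rate comes from~\cite[Proposition~8]{RW12}. The order comes from expanding a different pullback at every iterate and converting gradients to distances by~\cite[Lemmas~7.4.8 and~7.4.9]{AMS08}. We pull back only once, at the limit point, and read all three conclusions from Identity~\eqref{eq:key}. As a result, one of the two extra hypotheses for the order disappears, the other is needed at a single point, and the radial Lipschitz assumption is not used. For the inner iteration, one short induction replaces the five identities quoted in~\cite[Theorem~4.1]{HH23}.

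Read literally, the statements in~\cite{HH23} are false, so some qualification is unavoidable. We use the following four.
\begin{enumerate}
  \item[(a)] A ``bounded'' level set is read as a compact one. This is no change on a complete manifold.
  \item[(b)] To pass from an accumulation point to a limit, the step sizes are bounded or satisfy the Armijo condition. This covers the Wolfe, Armijo--Goldstein, and backtracking rules.
  \item[(c)] In the local part, the tolerance $\epsilon$ of the curvature test is below an explicit threshold.
  \item[(d)] For the unit step to be acceptable, one of the two line search constants is below an explicit threshold. The rates refer to runs that eventually take this step.
\end{enumerate}
Section~\ref{sec:ex} gives a counterexample for each omission. With these qualifications, every conclusion of the two theorems is obtained for the unmodified algorithm and an arbitrary retraction.

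\subsection{Related Work}

\paragraph{Euclidean truncated Newton's methods.}
The algorithm descends from that of Dembo and Steihaug~\cite{DS83}, and its line search from that of Byrd and Nocedal~\cite{BN89}. As in~\cite{DS83,HH23}, we begin by bounding the search direction. The closed form of the conjugate directions that we use goes back to Hestenes and Stiefel~\cite{HS52}. Rates for inexact Newton's methods, including those under a H\"older condition at the solution only, are due to Dembo, Eisenstat, and Steihaug~\cite{DES82}. The idea of deducing the acceptance of a step from its superlinear contraction appears in Facchinei~\cite{Fac95}. Our passage from an accumulation point to a limit is a form of the classical capture argument~\cite{Ber99,AMS08}.

\paragraph{Riemannian Newton's methods.}
Analyzing Newton's method in a chart is standard~\cite{AMS08,Man15}, and the inverse retraction at the solution is used to measure errors in~\cite{TFBJ18,BFF20}. Sprecher~\cite{Spr16} gave a short chart-free proof of quadratic convergence, for exact Newton steps, no line search, and a three times differentiable function. Bortoloti, Fernandes, and Ferreira~\cite{BFF20} treat exact steps with a line search on a merit function, by means of parallel transport. The closest analysis besides~\cite{HH23} is that of Bareilles, Iutzeler, and Malick~\cite{BIM20}, who combine truncated conjugate gradients with a line search and take the rate from~\cite[Theorem~8.2.1]{AMS08}. Hu et al.~\cite{HMWY17} recognize, for a regularized method, that a hypothesis is needed to make the inner iteration end by its residual test. Thus our tools are known ones. The contribution is to arrange them so that a single estimate carries the whole local analysis.

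\subsection{Outline}

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:prob} lists the standing assumptions. Section~\ref{sec:newton} recalls the algorithm and contains the entire proof. The counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prel}

\paragraph{Riemannian geometry.}
We follow~\cite{AMS08}. The manifold $\M$ has dimension $n$, metric $\ip{\cdot}{\cdot}$, norm $\|\cdot\|$, and distance $\dist$. A retraction is a smooth map $R:\T\M\to\M$ whose restrictions $R_x:\T_x\M\to\M$ satisfy $R_x(0)=x$ and $\mathrm{D}R_x(0)=\mathrm{id}$. The pullback of $f$ at $x$ is $\hat f_x=f\circ R_x$.

\paragraph{The chart at a point.}
Given $x^*\in\M$, identify $\T_{x^*}\M$ with $\mathbb{R}^n$ through an orthonormal basis. By the inverse function theorem, $R_{x^*}^{-1}$ is a chart near $x^*$. In this chart we identify points, tangent vectors, and operators with their coordinates. Thus $x^*=0$, and $f$ is represented by $F=\hat f_{x^*}$. The symbols $|\cdot|$, $\nabla$, and $\nabla^2$ denote the Euclidean (or spectral) norm, gradient, and Hessian. The matrix of the metric is $G(x)=I+O(|x|)$. Hence, near $x^*$, the ratios $\|\xi\|/|\xi|$ and $\dist(x,x^*)/|x|$ lie between positive constants. With $\Gamma^l=(\Gamma^l_{ij})$ the smooth matrices of Christoffel symbols,
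\begin{equation}\label{eq:coord}
  \grad f=G^{-1}\nabla F,\qquad
  \Hess f=G^{-1}\Big(\nabla^2F-\sum_{l=1}^n(\partial_lF)\,\Gamma^l\Big).
\end{equation}

\section{Problem Statement}\label{sec:prob}

We consider Problem~\eqref{eq:prob} with a retraction $R$, an initial iterate $x_0$, and a preconditioner $P(x):\T_x\M\to\T_x\M$. Let $L(x_0)=\{x\in\M:f(x)\le f(x_0)\}$. Two assumptions of~\cite{HH23} are in force throughout.

\begin{assumption}
The function $f$ is of class $C^2$.
\end{assumption}

\begin{assumption}
There are constants $0<p_1\le p_2$ such that, for every $x\in L(x_0)$, the operator $P(x)$ is self-adjoint with spectrum in $[p_1,p_2]$. We write $\kappa=p_2/p_1$.
\end{assumption}

In~\cite{HH23} it is also assumed that the level sets are bounded and that $f$ is radially $L$-$C^1$. The latter means that $|h'(\tau)-h'(0)|\le L\tau\|\xi\|^2$ for all $\tau\ge0$ and all functions $h(\tau)=\hat f_x(\tau\xi)$. The first assumption is discussed after Theorem~\ref{thm:global}. The second serves to guarantee that step sizes exist, and is not needed to analyze a sequence that the algorithm generates.

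\section{The Riemannian Truncated Newton's Method}\label{sec:newton}

\subsection{Algorithm Statement}

Algorithms~\ref{alg:outer} and~\ref{alg:inner} are those of~\cite{HH23} in lighter notation. For an iterate $x_k$ and a direction $\eta_k$, put
\[
  g_k=\grad f(x_k),\quad H_k=\Hess f(x_k),\quad
  h_k(\alpha)=f(R_{x_k}(\alpha\eta_k)),\quad s_k=-h_k'(0)=-\ip{g_k}{\eta_k}.
\]
A step size $\alpha>0$ is \emph{acceptable} if
\begin{equation}\label{eq:ls}
  h_k(0)-h_k(\alpha)\ \ge\ \min\Big\{\chi_1\frac{s_k^2}{\|\eta_k\|^2},\ \chi_2s_k\Big\},
\end{equation}
that is, if at least one of the two Byrd--Nocedal conditions holds. We also refer to the Wolfe conditions with constants $0<c_1<c_2<1$,
\begin{equation}\label{eq:wolfe}
  h_k(0)-h_k(\alpha)\ge c_1\alpha s_k,\qquad h_k'(\alpha)\ge-c_2s_k,
\end{equation}
the first of which is the Armijo condition. The algorithm stops at a stationary point, so we consider only infinite runs, in which $g_k\ne0$ for all $k$.

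\begin{algorithm}[htbp]
\caption{Riemannian truncated Newton's method~\cite{HH23}}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\M$; constants $\chi_1,\chi_2\in(0,1)$ and $\epsilon>0$; forcing terms $\phi_k>0$;
\FOR{$k=0,1,\dots$}
\STATE Obtain $\eta_k$ from Algorithm~\ref{alg:inner} with input $(g_k,H_k,P(x_k),\epsilon,\phi_k)$;
\STATE Choose an acceptable $\alpha_k$ and put $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Truncated preconditioned conjugate gradients~\cite{HH23}}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE $(g,H,P,\epsilon,\phi)$;
\STATE $\xi_0=0$, \ $r_0=-g$, \ $d_0=y_0=P^{-1}r_0$, \ $\rho_0=\ip{r_0}{y_0}$, \ $\delta_0=\|y_0\|^2$;
\FOR{$i=0,1,\dots$}
\STATE \textbf{Curvature test:} if $\ip{d_i}{Hd_i}\le\epsilon\delta_i$, return $d_0$ when $i=0$ and $\xi_i$ when $i>0$;
\STATE $a_i=\rho_i/\ip{d_i}{Hd_i}$, \ $\xi_{i+1}=\xi_i+a_id_i$, \ $r_{i+1}=r_i-a_iHd_i$;
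\STATE $y_{i+1}=P^{-1}r_{i+1}$, \ $\rho_{i+1}=\ip{r_{i+1}}{y_{i+1}}$;
\STATE $d_{i+1}=y_{i+1}+(\rho_{i+1}/\rho_i)d_i$, \ $\delta_{i+1}=\|y_{i+1}\|^2+(\rho_{i+1}/\rho_i)^2\delta_i$;
\STATE \textbf{Residual test:} if $\|r_{i+1}\|\le\phi\|g\|$, return $\xi_{i+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Lemma~\ref{lem:cg} contains all that is needed about the inner iteration. It shows in particular that $s_k>0$, so by induction the values $f(x_k)$ decrease and the iterates stay in $L(x_0)$.

\begin{lemma}\label{lem:cg}
Let $g\ne0$, let $H$ be self-adjoint with $\|H\|\le\Lambda$, where $\Lambda>0$, and let $P$ be self-adjoint with spectrum in $[p_1,p_2]$. Then Algorithm~\ref{alg:inner} returns a vector $\eta$ within $n$ passes, and
\begin{equation}\label{eq:descent}
  -\ip{g}{\eta}\ge\gamma\max\{\|g\|^2,\|\eta\|^2\},\qquad
  \gamma=\min\Big\{p_1,\frac1{p_2},\frac1{\kappa\Lambda},\frac{\epsilon}{n\kappa}\Big\}.
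\end{equation}
If $\lambda_{\min}(H)>\kappa\epsilon$, then also $\|g+H\eta\|\le\phi\|g\|$.
\end{lemma}

\begin{proof}
If pass $i$ is entered, then $r_0,\dots,r_i$ are nonzero, and $\rho_0,\dots,\rho_i$ and $a_0,\dots,a_{i-1}$ are positive. Unrolling the two recurrences gives
\begin{equation}\label{eq:unroll}
  d_i=\sum_{j\le i}\frac{\rho_i}{\rho_j}\,y_j,\qquad
  \delta_i=\sum_{j\le i}\Big\|\frac{\rho_i}{\rho_j}\,y_j\Big\|^2 .
\end{equation}
We claim that $y_0,\dots,y_i$ are $P$-orthogonal, that is, $\ip{r_j}{y_l}=0$ for $j\ne l$. By~\eqref{eq:unroll}, the claim for $i$ implies
\begin{equation}\label{eq:rd}
  \ip{r_j}{d_i}=\rho_i\quad(j\le i),\qquad \ip{r_i}{d_j}=0\quad(j<i),
\end{equation}
and hence $a_j\ip{Hd_j}{d_i}=\ip{r_j-r_{j+1}}{d_i}=0$ for $j<i$. So $r_{i+1}=r_i-a_iHd_i$ is orthogonal to $d_j$ for $j<i$, and to $d_i$ by the choice of $a_i$. These vectors span the same space as $y_0,\dots,y_i$, which proves the claim by induction. There are at most $n$ nonzero $P$-orthogonal vectors, and hence at most $n$ passes.

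By~\eqref{eq:unroll} and Pythagoras' theorem, $p_1\delta_i\le\ip{d_i}{Pd_i}\le p_2\delta_i$. Therefore
\begin{equation}\label{eq:delta}
  \kappa^{-1}\|d_i\|^2\le\delta_i\le\kappa\|d_i\|^2 .
\end{equation}
If $\lambda_{\min}(H)>\kappa\epsilon$, it follows that only the residual test can end the loop. Since $r_i=-g-H\xi_i$, this gives the last assertion.

It remains to prove~\eqref{eq:descent}. If the curvature test ends pass $0$, then $-\ip{g}{\eta}=\ip{g}{P^{-1}g}=\ip{\eta}{P\eta}$, and we are done. Otherwise $\eta=\sum_{i<m}a_id_i$ with $1\le m\le n$ and $\ip{d_i}{Hd_i}>\epsilon\delta_i$ for $i<m$. By~\eqref{eq:rd}, \eqref{eq:delta}, and the Cauchy--Schwarz inequality,
\[
  -\ip{g}{\eta}=\sum_{i<m}a_i\rho_i=\sum_{i<m}a_i^2\ip{d_i}{Hd_i}
  \ge\frac{\epsilon}{\kappa}\sum_{i<m}\|a_id_i\|^2\ge\frac{\epsilon}{n\kappa}\|\eta\|^2 .
\]
The term $a_0\rho_0$ alone is at least $\|g\|^2/(\kappa\Lambda)$, because $a_0=\ip{d_0}{Pd_0}/\ip{d_0}{Hd_0}\ge p_1/\Lambda$ and $\rho_0\ge\|g\|^2/p_2$.
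\end{proof}

Lemma~\ref{lem:chart} contains all that is needed about the geometry.

\begin{lemma}\label{lem:chart}
Let $\grad f(x^*)=0$ and $H_*=\Hess f(x^*)$. In the chart at $x^*$, put
\[
  \omega(x)=|x|+\max_{0\le\tau\le1}|\nabla^2F(\tau x)-\nabla^2F(0)| .
\]
As $x\to0$ and $\xi\to0$, we have $\omega(x)\to0$ and
\begin{align*}
  f(x)-f(x^*)&=\tfrac12x^TH_*x+o(|x|^2), & \grad f(x)&=H_*x+O(\omega(x)|x|),\\
  R_x(\xi)&=x+\xi+O(|\xi|^2), & \Hess f(x)&=H_*+O(\omega(x)).
\end{align*}
\end{lemma}

\begin{proof}
Continuity of $\nabla^2F$ gives $\omega(x)\to0$. By~\eqref{eq:coord}, $\nabla F(0)=0$ and $\nabla^2F(0)=H_*$. The left column is Taylor's formula. For the right column, substitute $G^{-1}=I+O(|x|)$, $\nabla^2F(x)=H_*+O(\omega(x))$, and $\nabla F(x)=\int_0^1\nabla^2F(\tau x)x\,\mathrm{d}\tau=H_*x+O(\omega(x)|x|)$ in~\eqref{eq:coord}.
\end{proof}

The global result, which corresponds to~\cite[Theorem~4.2]{HH23}, is stated in Theorem~\ref{thm:global}.

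\begin{theorem}\label{thm:global}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg:outer}. Suppose that $L(x_0)$ is compact, or merely that $\{f(x_k)\}$ and $\{\|H_k\|\}$ are bounded. Then
\[
  \lim_{k\to\infty}\|\grad f(x_k)\|=0 .
\]
Suppose further that the step sizes are bounded, or satisfy the Armijo condition with a fixed $c_1>0$. Then every accumulation point $x^*$ with positive definite Hessian is the limit of $\{x_k\}$.
\end{theorem}

The bounds on $f(x_k)$ and $\|H_k\|$ are the two facts that~\cite{HH23} draws from the bounded level set to prove the first assertion. They hold automatically if $\{x_k\}$ converges. On an incomplete manifold, such as the fixed-rank manifold of~\cite{HH23}, a bounded level set does not by itself imply them.

\begin{proof}
Lemma~\ref{lem:cg} applies with one $\gamma$ for all $k$, so~\eqref{eq:ls} gives $f(x_k)-f(x_{k+1})\ge\min\{\chi_1\gamma,\chi_2\}\,s_k$. Hence $\sum_ks_k<\infty$, and~\eqref{eq:descent} shows that $\|g_k\|\to0$ and $\|\eta_k\|\to0$.

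It follows that $x^*$ is stationary. Moreover, $f(x_k)$ decreases to $f(x^*)$. By Lemma~\ref{lem:chart}, $x^*$ has a neighborhood $U$ in the chart on which $f(x)-f(x^*)\ge\frac14\lambda_{\min}(H_*)|x|^2$. The set $K=\{k:x_k\in U\}$ is infinite, and this inequality shows that $x_k\to x^*$ along $K$. The step sizes are bounded along $K$ in the Armijo case as well, since $H_*$ is invertible and so
\[
  c_1\gamma\alpha_k\|g_k\|^2\le c_1\alpha_ks_k\le f(x_k)-f(x^*)=O(|x_k|^2)=O(\|g_k\|^2).
\]
Therefore $x_{k+1}=R_{x_k}(\alpha_k\eta_k)\to x^*$ along $K$, and $k+1\in K$ for every large $k\in K$. Thus $K$ contains all large integers.
\end{proof}

The local result, which corresponds to~\cite[Theorem~4.3]{HH23}, is stated in Theorem~\ref{thm:local}.

\begin{theorem}\label{thm:local}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg:outer} with $\phi_k=\min\{\beta,\|g_k\|^t\}$, where $\beta,t>0$. Suppose that $x_k\to x^*$, that $H_*=\Hess f(x^*)$ is positive definite, and that $\epsilon<\lambda_{\min}(H_*)/\kappa$.
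\begin{enumerate}
\item For any fixed $c_1<1/2$ and $c_2$, the unit step satisfies the Wolfe conditions~\eqref{eq:wolfe} for all large $k$. It is acceptable for all large $k$ provided that
\begin{equation}\label{eq:chi}
  \min\{\chi_1\lambda_{\max}(H_*),\ \chi_2\}<1/2 .
\end{equation}
\item If $\alpha_k=1$ for all large $k$, then $\dist(x_{k+1},x^*)=o(\dist(x_k,x^*))$.
\item If, in addition,
\begin{equation}\label{eq:lip}
  \|\Hess\hat f_{x^*}(\xi)-\Hess\hat f_{x^*}(0)\|=O(\|\xi\|)\quad\text{as }\xi\to0,
\end{equation}
then $\dist(x_{k+1},x^*)=O\big(\dist(x_k,x^*)^{1+\min(1,t)}\big)$.
\end{enumerate}
\end{theorem}

For the third statement, \cite{HH23} assumes~\eqref{eq:lip} uniformly for all $\hat f_x$ with $x$ near $x^*$, together with $\|H_k-\Hess\hat f_{x_k}(0)\|=O(\|g_k\|)$. For the first statement, it passes from the Wolfe conditions to~\eqref{eq:ls} by the radial $L$-$C^1$ property. That passage produces the constant $\chi_1=c_1(1-c_2)/L$, which satisfies~\eqref{eq:chi} because $L\ge\lambda_{\max}(H_*)$.

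\begin{proof}
By Theorem~\ref{thm:global}, $x^*$ is stationary and $\phi_k\to0$. Work in the chart at $x^*$, and let
\[
  e_k=\phi_k+\omega(x_k)\to0,\qquad u_k=R_{x_k}(\eta_k).
\]
Lemma~\ref{lem:chart} gives $g_k=O(|x_k|)$, and~\eqref{eq:descent} gives $\|\eta_k\|\le\|g_k\|/\gamma=O(|x_k|)$. For large $k$ we have $\lambda_{\min}(H_k)>\kappa\epsilon$, so by Lemma~\ref{lem:cg},
\begin{equation}\label{eq:res}
  \|g_k+H_k\eta_k\|\le\phi_k\|g_k\| .
\end{equation}
Now consider the identity
\begin{equation}\label{eq:key}
  H_*(x_k+\eta_k)=(g_k+H_k\eta_k)+(H_*x_k-g_k)+(H_*-H_k)\eta_k .
\end{equation}
Each term on the right is $O(e_k|x_k|)$, the first by~\eqref{eq:res} and the other two by Lemma~\ref{lem:chart}. Since $H_*$ is invertible, $u_k=x_k+\eta_k+O(|x_k|^2)$, and $|x_k|\le e_k$, we obtain
\begin{equation}\label{eq:main}
  x_k+\eta_k=O(e_k|x_k|),\qquad u_k=O(e_k|x_k|).
\end{equation}
Statement~2 follows, because $x_{k+1}=u_k$ when $\alpha_k=1$. So does Statement~3, because~\eqref{eq:lip} means that $\omega(x)=O(|x|)$, and then $e_k=O(|x_k|^t+|x_k|)$.

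For Statement~1, let $q_k=x_k^TH_*x_k>0$. By~\eqref{eq:main}, $\eta_k=-x_k+o(|x_k|)$ and $u_k=o(|x_k|)$. Lemma~\ref{lem:chart} then gives
\[
  s_k=(1+o(1))q_k,\qquad
  h_k(0)-h_k(1)=\big(\tfrac12+o(1)\big)q_k,\qquad
  h_k'(1)=O\big(\|\grad f(u_k)\|\,\|\eta_k\|\big)=o(q_k).
\]
These relations imply~\eqref{eq:wolfe} at $\alpha=1$ for large $k$. They also give $s_k/\|\eta_k\|^2\le\lambda_{\max}(H_*)+o(1)$, so under~\eqref{eq:chi} they imply~\eqref{eq:ls} at $\alpha=1$.
\end{proof}

The proof also shows what remains true for arbitrary parameters. The bound on $\epsilon$ was used only to obtain~\eqref{eq:res}, which~\cite{HH23} takes for granted. The theorem therefore holds for every $\epsilon$ on any run in which~\eqref{eq:res} eventually holds. If~\eqref{eq:chi} is dropped, we still have
\[
  h_k(0)-h_k(1)=(1+o(1))\big(f(x_k)-f(x^*)\big)\ge(1+o(1))\big(h_k(0)-h_k(\alpha_k)\big).
\]
Hence the unit step eventually satisfies~\eqref{eq:ls} with the constants $\theta\chi_1$ and $\theta\chi_2$, for each fixed $\theta\in(0,1)$.

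\section{Counterexamples}\label{sec:ex}

This section is not part of the proof. It shows that the qualifications (a)--(d) cannot be omitted. Every example satisfies the four standing assumptions of~\cite{HH23} as printed. Unless stated otherwise, the metric is Euclidean, $R_x(\xi)=x+\xi$, $P=I$, $\epsilon=\beta=1/2$, $t=1$, and $\chi_1=\chi_2=1/4$.

\paragraph{(a) Bounded level sets.}
Let $\M=(0,\infty)$, $f(x)=\log x$, and $R_x(\xi)=xe^{\xi/x}$. The level sets are bounded, and the pullbacks $\hat f_x(\xi)=\log x+\xi/x$ are affine. Since $f''<0$, we have $\eta_k=-1/x_k$ for any forcing sequence. The unit step decreases $f$ by $s_k$ and is acceptable. With this step, $\|g_k\|=1/x_k$ increases.

\paragraph{(b) Long steps.}
Let $f:\mathbb{R}\to\mathbb{R}$ be smooth with $f(x)=\frac12(|x|-1)^2$ for $|x|\ge\frac12$, and let $x_k=(-1)^k(1+2^{-k})$. Then $\eta_k=-(-1)^k2^{-k}$, the difference $x_{k+1}-x_k$ is a positive multiple of $\eta_k$, and $f(x_k)-f(x_{k+1})=\frac38s_k$. So $\{x_k\}$ is a run of Algorithm~\ref{alg:outer}. It accumulates at both $1$ and $-1$, where $f''=1$.

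\paragraph{(c) The curvature tolerance.}
For $f(x)=x^2/4$ on $\mathbb{R}$ we have $\epsilon=\lambda_{\min}(H_*)/\kappa$. The curvature test always ends pass $0$, and the acceptable unit steps give only $x_{k+1}=x_k/2$.

With a preconditioner, even $\epsilon<\lambda_{\min}(H_*)$ is not enough. Let $f(x)=|x|^2/2$ on $\mathbb{R}^2$ and $P^{-1}=\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. For two values of $r_0=-x$, Algorithm~\ref{alg:inner} computes
\[
\begin{array}{c|ccccc}
 r_0 & d_0 & a_0 & y_1 & r_1=d_1 & \delta_1\\ \hline
 (1,0) & (1,1) & 1/2 & (0,-1) & (1/2,-1/2) & 3/2\\
 (1,-1) & (0,-2) & 1/2 & (1,1) & (1,0) & 3
\end{array}
\]
In both rows, and for all their nonzero multiples, $\|r_1\|=\|r_0\|/\sqrt2$ and $\delta_1=3\|d_1\|^2$. Thus the residual test does not end pass $0$, and the curvature test ends pass $1$. The unit step leads to $-r_1$ and decreases $f$ by $s_k/2$, so it is acceptable. From $x_0=(-1,0)$ we get $|x_{k+1}|=|x_k|/\sqrt2$ for all $k$. This example also shows that the identity $\delta_i=\|d_i\|^2$ in~\cite[Theorem~4.1]{HH23} can fail when $P\ne I$. Inequality~\eqref{eq:delta} takes its place.

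\paragraph{(d) The unit step.}
For $f(x)=x^2/2$ on $\mathbb{R}$, the step size $1/2$ is always acceptable and gives a linear rate. So the rates do not hold for arbitrary acceptable steps.

To see that~\eqref{eq:chi} cannot be relaxed to a weak inequality, take $\chi_1=3/4$, $\chi_2=1/2$, and $R_x(\xi)=x+\sin\xi$. Let $f:\mathbb{R}\to\mathbb{R}$ be smooth and coercive, with $f'$ and $f''$ bounded and $f(x)=x^2/2+x^8$ near $0$. For small $x_k>0$,
\[
  \eta_k=-x_k+O(x_k^7),\qquad s_k=x_k^2-40x_k^8+O(x_k^{14}),\qquad s_k/\eta_k^2=f''(x_k)\ge1 .
\]
A step is therefore acceptable exactly when the new value of $f$ is at most $f(x_k)-s_k/2=21x_k^8+O(x_k^{14})$. This holds for the step to $x_{k+1}=x_k^4$, which gives a run converging to $0$. The unit step leads to $x_k^3/6+O(x_k^5)$, where $f$ equals $x_k^6/72+O(x_k^8)$. For small $x_0$ it is never acceptable.

\section{Conclusions}\label{sec:concl}

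We have given a self-contained proof of the global and local convergence theorems for the Riemannian truncated Newton's method of~\cite{HH23}, with their unstated conditions made explicit. One orthogonality relation controls the inner iteration. In the chart defined by the retraction at the limit, one identity gives the unit step, the superlinear rate, and the order $1+\min(1,t)$. The order requires a Lipschitz condition at the limit point only.

\end{document}
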